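# Solving Finite Discrete Choice Dynamic Programs with Euler Equations: Exact Conditions for Contraction below the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the Euler operator of a dynamic discrete choice model has, in some norm, a Lipschitz constant below the discount factor $\beta$. States and actions are finite, the additive shocks have a positive density, and the law of motion of the endogenous state does not involve the exogenous state. The answer depends on that law of motion alone. We give necessary and sufficient conditions for the improvement to hold on bounded sets, on the whole space, uniformly in $\beta$, and uniformly in payoffs. Under logit shocks we find the exponential order at which its worst-case size fades. For multi-armed bandit models, the case treated by Aguirregabiria and Magesan (2023), we obtain the best worst-case constant. We also show that their sup-norm statement fails with three alternatives, and we supply a norm that repairs it.

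**Keywords:** Dynamic discrete choice; Euler equations; Finite dependence; Contraction mappings.

**JEL codes:** C25, C61, C63.

## 1 Introduction

Finite dependence (Hotz and Miller, 1993; Arcidiacono and Miller, 2011) and the related Euler equations (Aguirregabiria and Magesan, 2013) were developed to estimate dynamic discrete choice models without solving them. Aguirregabiria and Magesan (2023), henceforth AM, turn these equations into a solution method. Their main result states that the *Euler operator* is a contraction with a constant strictly below the discount factor $\beta$. The result now informs the choice of solver in estimation (Chen, Kasahara, and Shimotsu, 2026). However, it covers only *multi-armed bandit* models, whose sole endogenous state is the last action, and it gives no formula for the constant.

In this paper, we identify all the models in which the Euler operator improves on $\beta$. We assume finite states and actions, shocks with a positive density, and endogenous transitions that do not involve the exogenous state. There is an improvement on bounded sets if and only if today's action has a vanishing effect on the future state of an agent who afterwards acts at random. Finite dependence does not imply this condition. A second condition characterizes improvement on the whole space. Two more characterize when the improvement is uniform in $\beta$ and in payoffs. The conditions divide laws of motion into five classes, and bandit models lie in one of them. Engine replacement models and models with several lags have an improvement that is uniform in $\beta$. In logit models with permanent exit, its worst-case size is exponentially small in $1/(1-\beta)$.

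For bandit models we then compute the constant. We give a sharp bound in terms of the largest switching effect. With logit shocks or binary choice, we give a finer sharp bound that uses the whole stochastic process of switching costs. We also correct AM's statement: with three alternatives, the Euler operator need not be a sup-norm contraction at all.

Several earlier results are close to ours. Morton and Wecker (1977) and Bray (2019a) show that relative values converge faster than values when the optimally controlled chain is ergodic. Bray (2019b) also discards functions of the exogenous state, and our general operator is a version of his endogenous value iteration. These rates are asymptotic and depend on the optimal policy, whereas our conditions concern primitives. Requiring every policy to mix is classical (Hajnal, 1958; Federgruen, Schweitzer, and Tijms, 1978; see also Lee, 2026). That requirement corresponds to our narrowest class, which excludes bandit models. Roger, Bodmer, Qian, and Riviere (2026) obtain Bellman contractions by passing the mixing of a reference policy to regularized policies, and our first sufficiency argument uses the same idea. Finally, the logit case of our coarser bandit bound is the coefficient of Birkhoff (1957); see also Cohen and Fausti (2023). Our contribution is the complete classification and the sharp bandit constants beyond that case.

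Section 2 sets out the model. Section 3 states the results, and Section 4 applies them to standard examples. Section 5 concludes. Appendix A contains the proofs.

## 2 Model

### 2.1 Framework

We use the framework of Rust (1994). An agent chooses $a\in\mathcal A=\{0,\dots,J\}$, $J\ge1$, in state $(y,z)\in\mathcal Y\times\mathcal Z$, where both sets are finite. The exogenous state $z$ has transition probability $f_z(z'|z)$. The next endogenous state is drawn, independently of $z'$, from row $y$ of a stochastic matrix $F_a$. Any finite-state model takes this form if all its state variables are placed in $y$.

The payoff is $\pi(a,y,z)+\varepsilon(a)$. The shock vector is i.i.d. over time and independent of the states. Its density $g$ is positive on $\mathbb R^{J+1}$, and $\bar\varepsilon\equiv\mathbb E\max_a|\varepsilon(a)|<\infty$. *Logit* shocks are i.i.d. standard type I extreme value.

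We hold fixed $g$ and the matrices $F_a$, which are not all equal. A *model* is a choice of $\beta\in(0,1)$, $\mathcal Z$, $f_z$, and $\pi$.

The surplus function $S(v)=\mathbb E\max_a\{v_a+\varepsilon(a)\}$ satisfies $|S(v)-\max_av_a|\le\bar\varepsilon$. By the Williams–Daly–Zachary theorem, its gradient is the continuous vector of choice probabilities $\Lambda(v)$. Let $W(y,z)$ be the expected value of entering next period in state $y$ when today's exogenous state is $z$. Conditional choice values and the Bellman operator are

$$v_W(a,y,z)=\pi(a,y,z)+\beta\,(F_aW(\cdot,z))(y),\qquad (TW)(y,z)=\sum_{z'}f_z(z'|z)\,S\big(v_W(\cdot,y,z')\big).\tag{1}$$

Choices depend only on the differences $\tilde v_W(a,\cdot)=v_W(a,\cdot)-v_W(0,\cdot)$.

### 2.2 Euler equation representation

A *policy* $P$ assigns probabilities $P(a|y)$ to the actions. Its transition matrix is $F_P(y,y')=\sum_aP(a|y)F_a(y,y')$. Write $\bar F$ for the matrix of the uniform policy. The functions whose expected future values no action can affect form the subspace

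$$\mathcal E=\{h\in\mathbb R^{\mathcal Y}:(F_a-F_0)\bar F^sh=0\text{ for all }a\text{ and all }s\ge0\}.$$

It contains the constants. Every $F_P$ agrees with $\bar F$ on $\mathcal E$ and maps $\mathcal E$ into itself. Hence every $F_P$ is nonexpansive on $\mathbb R^{\mathcal Y}/\mathcal E$ in the norm $[h]=\min_{e\in\mathcal E}\|h-e\|_\infty$. We also write $[\cdot]$ for the induced operator norm.

Adding elements of $\mathcal E$ to the vectors $W(\cdot,z)$ leaves $\tilde v_W$ unchanged, and it changes $TW(\cdot,z)$ only by elements of $\mathcal E$. So $T$ induces a mapping $\Gamma$ on

$$\mathcal W=(\mathbb R^{\mathcal Y}/\mathcal E)^{\mathcal Z},\qquad [W]=\max_z\,[W(\cdot,z)].$$

We call $\Gamma$ the *Euler operator*, for the following reason. Suppose the model has two-period finite dependence: for every $(a,y)$ there are actions $j,k$ such that $F_aF_j$ and $F_0F_k$ have the same row $y$. With $\psi_j=\pi(j,\cdot)+S(\tilde v)-\tilde v(j,\cdot)$, AM's Euler equation (12) is

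$$\tilde v(a,y,z)=\pi(a,y,z)-\pi(0,y,z)+\beta\sum_{z'}f_z(z'|z)\big(F_a\psi_j(\cdot,z')-F_0\psi_k(\cdot,z')\big)(y).\tag{2}$$

At $\tilde v=\tilde v_W$ we have $\psi_j=S(v_W)-\beta F_jW$. The terms in $W$ cancel by finite dependence, so the right-hand side of (2) is $\tilde v_{TW}$.

Finite dependence also makes $\{h:F_ah=F_0h\text{ for all }a\}$ invariant under $\bar F$, so this set equals $\mathcal E$. Therefore $W\mapsto\tilde v_W$ is one-to-one on $\mathcal W$, and $\Gamma$ is the mapping (2) in other coordinates. In bandit models, the range of $W\mapsto\tilde v_W$ is AM's space $\mathcal V^R$. Our results also cover models without finite dependence.

For a collection of policies $P=(P(z))_z$, define

$$(\mathbf Q_Ph)(\cdot,z)=\sum_{z'}f_z(z'|z)\,F_{P(z')}\,h(\cdot,z').$$

Differentiating (1) gives

$$\nabla\Gamma(W)=\beta\,\mathbf Q_{P_W},\qquad P_W(\cdot|y,z)=\Lambda\big(v_W(\cdot,y,z)\big).\tag{3}$$

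Thus $\Gamma$ is a $\beta$-contraction in $[\cdot]$. Its fixed point $W^*$ gives the optimal choice probabilities.

## 3 Euler fixed point mapping

**DEFINITION.** *A finite set of policies* forgets *if $[F_{P_1}\cdots F_{P_n}]\to0$ as $n\to\infty$, uniformly over sequences from the set. For $u\in\mathbb R^{\mathcal Y}$, the* greedy policy *randomizes uniformly over $\arg\max_a(F_au)(y)$ in each state $y$. We consider three conditions:*

- **(U)** *The set containing only the uniform policy forgets.*
- **(G)** *The set of greedy policies forgets.*
- **(A)** *The set of all deterministic policies forgets.* ■

Condition (U) is equivalent to

$$(F_a-F_0)\bar F^n\to0\quad\text{for every }a.\tag{4}$$

Indeed, by the Cayley–Hamilton theorem, $\max_{a,\,0\le s<|\mathcal Y|}\|(F_a-F_0)\bar F^sh\|_\infty$ is a norm on $\mathbb R^{\mathcal Y}/\mathcal E$. In particular, (U) holds whenever $\bar F$ has a single recurrent class and that class is aperiodic.

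**DEFINITION.** *A* refuge *is a nonempty set of transient states of $\bar F$ in each of which some action keeps the agent inside the set with probability one.* ■

To measure the improvement on $\beta$, consider the ball $\mathcal D=\{W:[W-W^*]\le[W^*]+1\}$. It is invariant under $\Gamma$ and contains the starting value $W=0$. Let $\delta$ be the infimum, over all norms, of the Lipschitz constant of $\Gamma$ on $\mathcal D$. Define

$$\operatorname{gap}(\beta,B)=\inf\,(1-\delta/\beta),$$

where the infimum is over all models with discount factor $\beta$ and $\|\pi\|_\infty\le B$. The exogenous process may have any size and any persistence.

Our main result is the following.

**PROPOSITION 1.** *Fix the matrices $F_a$ and a positive density $g$ as in Section 2.1.*

*(a) Bounded sets. Under (U), in every model and on every bounded subset of $\mathcal W$, $\Gamma$ has a Lipschitz constant below $\beta$ in some norm. If (U) fails, then in every model and every norm its constant on every nonempty open set is at least $\beta$.*

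*(b) The whole space. Under (G), for each $B$ there is $\kappa<1$ such that, in every model with $\|\pi\|_\infty\le B$, $\Gamma$ has Lipschitz constant at most $\beta\kappa$ on $\mathcal W$ in some norm. If (G) fails, then in every model and every norm its constant on $\mathcal W$ is at least $\beta$.*

*(c) Uniformity. Under (U), $\operatorname{gap}(\beta,B)>0$. Moreover, $\inf_\beta\operatorname{gap}(\beta,B)>0$ for every $B$ if and only if there is no refuge, and $\inf_{\beta,B}\operatorname{gap}(\beta,B)>0$ if and only if (A) holds.*

*(d) Order of the gap. Suppose (U) holds and shocks are logit. There are $c,C,B_0>0$, depending only on the matrices $F_a$, such that for $\beta\in[1/2,1)$ and $B\ge B_0$,*

$$\begin{aligned}e^{-CB/(1-\beta)}&\le\operatorname{gap}(\beta,B)\le e^{-cB/(1-\beta)}&&\text{if there is a refuge,}\\ e^{-CB}&\le\operatorname{gap}(\beta,B)\le e^{-cB}&&\text{if there is no refuge and (A) fails.}\end{aligned}$$

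*All the upper bounds on Lipschitz constants are obtained in norms with $[W]\le\|W\|\le2[W]$.* ■

*Proof:* In Appendix A.

The conditions are nested:

$$\text{(A)}\ \Rightarrow\ \text{(G)}\ \Rightarrow\ \text{(U) with no refuge}\ \Rightarrow\ \text{(U)}.$$

The first implication holds because every $F_P$ is a mixture of deterministic policy matrices. For the second, $u=0$ gives the uniform policy, and parts (b) and (c) exclude a refuge. Section 4 shows that each implication is strict.

### 3.1 Multi-armed bandit models

In a bandit model, $\mathcal Y=\mathcal A$ and action $a$ leads to state $a$. Then $\mathcal E$ consists of the constants, and $[h]=(\max h-\min h)/2$.

For an ordered pair $p=(i,j)$ of distinct alternatives, write $\ell_p(h)=h_i-h_j$. For two such pairs $p=(i,j)$ and $q=(k,l)$, the *switching effect* is

$$\Delta_{pq}(z)=\pi(k,i,z)-\pi(l,i,z)-\pi(k,j,z)+\pi(l,j,z).$$

Let $\bar\Delta=\max_{p,q,z}|\Delta_{pq}(z)|$. Writing $\Lambda_I=\sum_{a\in I}\Lambda_a$, define

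$$\tau(x)=\sup_{v,\;I\subseteq\mathcal A}\big\{\Lambda_I(v+x\mathbf 1_I)-\Lambda_I(v)\big\},\qquad x\ge0.$$

Under logit shocks, $\Lambda_I$ is a logistic function of the shift, so $\tau(x)=\tanh(x/4)$.

A *selection* $\sigma$ assigns to each $(p,z)$ a pair $q=\sigma(p,z)$ with $\Delta_{pq}(z)\ge0$. It defines a nonnegative matrix $M_\sigma$ by

$$(M_\sigma d)(p,z)=\sum_{z'}f_z(z'|z)\,\tau\big(\Delta_{p,\sigma(p,z')}(z')\big)\,d\big(\sigma(p,z'),z'\big).$$

Let $r$ be the largest spectral radius among these matrices. Their row sums show that $r\le\tau(\bar\Delta)$.

**PROPOSITION 2.** *Consider a bandit model.*

*(a) In the norm $[\cdot]$, $\Gamma$ has Lipschitz constant at most $\beta\tau(\bar\Delta)<\beta$ on $\mathcal W$. For each $\lambda\in[0,\tau(\bar\Delta))$, there is a bandit model with the same $\beta$, $g$, and $\bar\Delta$ in which $\nabla\Gamma(W^*)$ has spectral radius above $\beta\lambda$.*

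*In (b) and (c), suppose that shocks are logit or that $J=1$.*

*(b) For each $\lambda>r$, $\Gamma$ has Lipschitz constant at most $\beta\lambda$ on $\mathcal W$ in some norm. For each $\lambda\in[0,r)$, one can add an exogenous variable $\omega$ and a payoff term $\phi(a,z,\omega)$, leaving the law of $z$ and all switching effects unchanged, so that $\nabla\Gamma(W^*)$ has spectral radius above $\beta\lambda$.*

*(c) If the switching effects do not depend on $z$, then in the given model the infimum over norms of the Lipschitz constant on $\mathcal W$ equals $\beta r$. In this case,*

$$r=\max_{p_1,\dots,p_m,\;p_{m+1}=p_1}\Big(\prod_{t=1}^m\tau\big(|\Delta_{p_tp_{t+1}}|\big)\Big)^{1/m}.\qquad■\tag{5}$$

*Proof:* In Appendix A.

The spectral radius of $\nabla\Gamma(W^*)$ bounds the Lipschitz constant from below in every norm and on every neighborhood of the solution. So the worst-case bounds in (a) and (b) cannot be improved by changing the norm or by starting closer to the solution.

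### 3.2 Solution algorithm and sample-based operator

One evaluation of $\Gamma$ requires $\dim(\mathbb R^{\mathcal Y}/\mathcal E)$ products with the exogenous transition matrix. Suppose (U) holds, there is no refuge, and $\|\pi\|_\infty\le B$. By Proposition 1 and Lemma 3 below, the iterates $W_n=\Gamma^n(0)$ satisfy

$$\|\tilde v_{W_n}-\tilde v_{W^*}\|_\infty\le2[W_n-W^*]\le C(\beta\kappa)^n,$$

where $C$ and $\kappa<1$ depend only on $g$, $B$, and the matrices $F_a$. The number of iterations needed for a given accuracy is therefore bounded uniformly in $\beta$ and in the exogenous process. The same bound holds, in every sample, when $f_z$ is replaced by an estimated transition matrix, as in AM's sample-based operator.

## 4 Examples

### 4.1 The five classes

**Table 1: Classification of laws of motion**

| Conditions | Constant below $\beta$ | Logit gap | Example |
|---|---|---|---|
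| (A) | whole space | bounded away from 0 | separation shock |
| (G), not (A) | whole space | $e^{-\Theta(B)}$ | bandit |
| (U), no refuge, not (G) | bounded sets only | $e^{-\Theta(B)}$ | replacement; two lags |
| (U), refuge | bounded sets only | $e^{-\Theta(B/(1-\beta))}$ | permanent exit |
| not (U) | no open set | $0$ | irreversible adoption |

*Separation shock.* Suppose some state is reached with probability at least $\epsilon>0$ from every state under every action. Then $[F_P]\le1-\epsilon$ for all $P$, and (A) holds.

*Bandit.* If the rows of each $F_a$ are identical, every greedy matrix has identical rows, and (G) holds. This covers bandit models and also models in which the action has a random outcome. In a bandit model, repeating the last action gives the identity matrix, so (A) fails.

*Replacement.* In a deterministic version of Rust (1987), $\mathcal Y=\{0,\dots,n\}$ with $n\ge2$. One action resets $y$ to $0$ and the other moves it to $\min\{y+1,n\}$. Since $\bar F$ is irreducible and aperiodic, (U) holds and there is no refuge.

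For $u=(0,-1,\dots,-1,1)$, the greedy matrix has two absorbing states, so it fixes a nonconstant vector. This vector is not in $\mathcal E$, because $\bar F$ fixes only constants. Hence (G) fails. The same argument applies when $y$ records the last two actions, with $u$ the indicator that they are equal.

*Permanent exit.* Let $\mathcal Y=\mathcal A=\{0,1\}$. State $0$ is absorbing, and in state $1$ action $a$ leads to state $a$. Then (U) holds and $\{1\}$ is a refuge.

*Irreversible adoption.* Let $\mathcal Y=\mathcal A=\{0,1,2\}$. States $1$ and $2$ are absorbing, and in state $0$ action $a$ leads to state $a$. Two-period finite dependence holds, since the paths $(a,0)$ and $(0,a)$ end in the same state. But row $0$ of $(F_1-F_0)\bar F^n$ tends to $(0,\tfrac12,-\tfrac12)$, so (U) fails.

### 4.2 Switching costs

*The sup-norm.* Take a logit bandit model with $J=2$, one exogenous state, and $\pi(a,y)=-c\,1\{a\ne y\}$. Up to a constant factor, AM's norm on $\mathcal V^R$ is $\max_a|h_a-h_0|$.

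The direction $h=(0,1,-1)$ has norm one. For $p=(1,0)$ and $q=(1,2)$ we have $\Delta_{pq}=c$. By equation (9) in the Appendix, $\ell_p(\nabla\Gamma(W)h)$ comes arbitrarily close to $2\beta\tanh(c/4)$ as $W$ varies.

At $c=4\ln2$, the sup-norm Lipschitz constant is therefore at least $1.2\beta$, which exceeds one when $\beta>5/6$. This contradicts AM's Proposition 1. Their inequality (41) uses the largest coordinate of a gradient where the sum of absolute coordinates is needed. In the norm $[\cdot]$, Proposition 2 gives the constant $\beta\tanh(c/2)=15\beta/17$. For $J=1$ the two norms are proportional, and their statement holds under our assumption on $g$.

*Entry and exit.* With $J=1$, $r$ is the spectral radius of the matrix with entries $f_z(z'|z)\,\tau(|\Delta(z')|)$, where $\Delta$ is the sum of the entry and exit costs. With logit shocks, a unit entry cost, no exit cost, and $\beta=0.95$, the best constant is $0.95\tanh(1/4)\approx0.23$.

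*Asymmetric effects.* Take logit shocks and $\pi(a,y)=s_at_y$, with $s=(0,1,2)$ and $t=(0,2,1)$. Birkhoff's coefficient is $\tanh1\approx0.76$. However, the geometric mean of $|\Delta_{pq}|$ around any cycle is at most $2$, with equality for the loop at $p=(0,1)$. Since $x\mapsto\ln\tanh e^x$ is concave, (5) gives $r=\tanh(1/2)\approx0.46$.

## 5 Conclusion

In finite models whose shocks have a positive density, the law of motion of the endogenous state decides whether the Euler operator improves on the discount factor. It also decides where the improvement holds and whether it survives as $\beta\to1$. The improvement extends well beyond bandit models, but finite dependence alone does not guarantee it.

Two questions remain open. We have not identified the best constants $c$ and $C$ in Proposition 1(d). Also, when switching effects vary with $z$, the constant $\beta r$ is optimal in the worst case, but we have not found the best constant for each individual model.

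## A Appendix – Proofs of Propositions

### A.1 Three lemmas

On a convex set with nonempty interior, the Lipschitz constant of $\Gamma$ equals the supremum of the operator norms of (3). We use this fact throughout. Define

$$\eta(x)=\min_a\Pr\big(\varepsilon(a)\ge\varepsilon(b)+x\ \ \forall b\ne a\big),\qquad\bar\eta(x)=\Pr\big(\max_a\varepsilon(a)-\min_a\varepsilon(a)\ge x\big).$$

An action whose value is within $x$ of the highest has probability at least $\eta(x)>0$. The actions whose values are at least $x$ below the highest have total probability at most $\bar\eta(x)$, and $\bar\eta(x)\to0$ as $x\to\infty$. Under logit shocks,

$$\eta(x)\ge e^{-x}/(J+1),\qquad\bar\eta(x)\le J(J+1)e^{-x}\qquad(x\ge0).\tag{6}$$

The first lemma uses the norm construction of Rota and Strang (1960).

**LEMMA 1.** *Let $\mathcal G$ be a set of policy matrices such that every product of $m$ members has norm at most $1/2$, and let $\theta\in(0,1]$. Suppose that, for all $z$ and all $W$ in a convex set, $F_{P_W(z)}$ belongs to*

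$$\mathcal Q=\{\theta G+(1-\theta)F_P:G\in\mathcal G,\ P\text{ a policy}\}.$$

*Then on that set $\Gamma$ has Lipschitz constant at most $\beta(1-\theta^m/(2m))$, in a norm with $[W]\le\|W\|\le2[W]$.*

*Proof.* Put $\kappa=(1-\theta^m/2)^{1/m}\le1-\theta^m/(2m)$. Expand a product of $m$ members of $\mathcal Q$. It puts weight $\theta^m$ on a product from $\mathcal G$ and the remaining weight on nonexpansive matrices. Its norm is thus at most $\kappa^m$. Define

$$|h|=\max_{0\le k<m}\ \kappa^{-k}\sup_{Q_1,\dots,Q_k\in\mathcal Q}[Q_1\cdots Q_kh].$$

Then $[h]\le|h|\le2[h]$, because $\kappa^m\ge1/2$.

For $Q\in\mathcal Q$, each term of $|Qh|$ with $k<m-1$ is at most $\kappa$ times the next term of $|h|$. The term with $k=m-1$ is at most $\kappa[h]$. Hence $|Qh|\le\kappa|h|$. Apply (3) with the norm $\|W\|=\max_z|W(\cdot,z)|$. ■

The next lemma adapts an argument for polytope norms due to Gurvits (1995) and Lagarias and Wang (1995).

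**LEMMA 2.** *If a finite set of policies does not forget, it has members $P_1,\dots,P_m$, possibly repeated, with the following property. In any model, suppose that each $P_i'(z)$ uses, in each state $y$, only actions that $P_i$ uses in that state. Then $\mathbf Q_{P_m'}\cdots\mathbf Q_{P_1'}$ has spectral radius one.*

*Proof.* The unit ball of $[\cdot]$ in $\mathbb R^{\mathcal Y}/\mathcal E$ is the image of a cube, so it is a polytope. Let $n$ be the number of its nonempty proper faces.

Some product of $n$ matrices from the set has norm one, since otherwise the set would forget. So there are vectors $x_0,\dots,x_n$, all of norm one, with $x_i=F_{P_i}x_{i-1}$. Let $\Phi_i$ be the face that contains $x_i$ in its relative interior. Two of these faces coincide. After relabeling, $\Phi_m=\Phi_0$ for some $m\ge1$.

Take $x\in\Phi_{i-1}$ and a policy $P$ that uses only actions used by $P_i$. Then $x_{i-1}$ is a mixture of points of $\Phi_{i-1}$ that gives positive weight to $x$. Likewise, $F_{P_i}$ is a mixture of policy matrices that gives positive weight to $F_P$. Hence $x_i$ is a mixture of points of the unit ball that gives positive weight to $F_Px$. Since $\Phi_i$ is a face, $F_Px\in\Phi_i$.

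Faces are convex, so $\mathbf Q_{P_i'}$ maps $\Phi_{i-1}^{\mathcal Z}$ into $\Phi_i^{\mathcal Z}$. The product therefore maps $\Phi_0^{\mathcal Z}$, a set of unit vectors, into itself. It is nonexpansive and its powers do not tend to zero, so its spectral radius is one. ■

Let $\mathcal T$ be the set of transient states of $\bar F$. No action leads from a recurrent state into $\mathcal T$. Therefore the sequence

$$\chi_0=\mathbf 1_{\mathcal T},\qquad\chi_{n+1}=\max_aF_a\chi_n$$

decreases to a limit $\chi$ that vanishes outside $\mathcal T$ and satisfies $\chi=\max_aF_a\chi$. If $\chi\ne0$, the set of its maximizers is a refuge. Conversely, $\chi=1$ on any refuge.

**LEMMA 3.** *If $\|\pi\|_\infty\le B$, then $[W^*]\le(B+\bar\varepsilon)/(1-\beta)$. If in addition (U) holds and there is no refuge, then $[W^*]\le C(B+\bar\varepsilon)$, where $C$ depends only on the matrices $F_a$.*

*Proof.* The first bound follows from $\|TW\|_\infty\le B+\bar\varepsilon+\beta\|W\|_\infty$.

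For the second, put $R=[W^*]$ and choose a representative $X$ of $W^*$ with $\|X\|_\infty=R$. Define

$$(\hat TX)(y,z)=\sum_{z'}f_z(z'|z)\max_a(F_aX(\cdot,z'))(y),$$

and let $\bar T$ be the linear operator with $\bar F$ in place of the maximum. The operator $\hat T$ is monotone, positively homogeneous, and nonexpansive in the sup-norm. It dominates $\bar T$, and $\hat T(X+H)=\hat TX+\bar TH$ for $H\in\mathcal E^{\mathcal Z}$. Since $T$ and $\beta\hat T$ differ everywhere by at most $B+\bar\varepsilon$, for every $m$ we have

$$R=[T^mX]\le m(B+\bar\varepsilon)+[\hat T^mX].\tag{7}$$

Let $n_0$ be a common multiple of the periods of the recurrent classes of $\bar F$, and let $\Pi=\lim_k\bar F^{n_0k}$. The recurrent states split into cyclic classes. Each has a stationary distribution under $\bar F^{n_0}$ whose support is the whole class. Let $\nu>0$ be the smallest positive probability in these distributions. Every row of $\Pi$ is a mixture of them, and a recurrent state's row is the distribution of its own class. By (U), the range of $\Pi$ lies in $\mathcal E$.

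Let $X^+(\cdot,z)$ equal, on each cyclic class, the maximum of $X(\cdot,z)$ over that class, and let it be zero on $\mathcal T$. Set $H(\cdot,z)=\Pi X^+(\cdot,z)$. Then $H\in\mathcal E^{\mathcal Z}$, $\|H\|_\infty\le R$, and $H=X^+$ on recurrent states. So $X\le H+2R\mathbf 1_{\mathcal T}$, which gives

$$\hat T^mX\le\bar T^mH+2R\|\chi_m\|_\infty.$$

For each $z$, the vector $(H-X)(\cdot,z)$ is bounded by $2R$ in absolute value and vanishes somewhere in each cyclic class. Hence $\Pi(H-X)(\cdot,z)\le2R(1-\nu)$, and

$$\hat T^mX\ge\bar T^mX\ge\bar T^mH-2R\big(1-\nu+\|\bar F^m-\Pi\|_\infty\big).$$

Both $\bar T^mH$ and the constants belong to $\mathcal E^{\mathcal Z}$. The last two displays therefore imply

$$[\hat T^mX]\le R\big(1-\nu+\|\chi_m\|_\infty+\|\bar F^m-\Pi\|_\infty\big).$$

With no refuge, $\chi_m\to0$. Choose a multiple $m$ of $n_0$ so large that the right-hand side is at most $R(1-\nu/2)$. Then (7) gives $R\le2m(B+\bar\varepsilon)/\nu$. ■

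### A.2 Proof of Proposition 1

**(a)** Suppose (U) holds, $\|\pi\|_\infty\le B$, and $[W]\le R$. Conditional choice values then differ by at most $2B+2R$, so every choice probability is at least $\theta=\eta(2B+2R)$. Hence $F_{P_W(z)}=\theta\bar F+(1-\theta)F_P$ for some policy $P$. Apply Lemma 1 with $\mathcal G=\{\bar F\}$.

Suppose (U) fails. The uniform policy uses every action, so Lemma 2 applies with every $P_i'=P_W$. Thus $\nabla\Gamma(W)$ has spectral radius $\beta$ at every $W$.

**(b)** Suppose (G) holds. Fix $W$ and $z$, and let $u=W(\cdot,z)$. Every action in $\arg\max_a(F_au)(y)$ has a value within $2B$ of the highest. Its probability is thus at least $\theta=\eta(2B)$, however large $W$ is. Apply Lemma 1 with $\mathcal G$ the set of greedy matrices.

Suppose (G) fails. Take $P_1,\dots,P_m$ from Lemma 2, greedy for $u_1,\dots,u_m$. Set $W(\cdot,z)=Ku_i$ for all $z$, and let $K\to\infty$. Along a subsequence, $P_W$ converges to a collection $P_i'$ that uses only actions used by $P_i$.

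If $\Gamma$ has constant $L$ on $\mathcal W$ in some norm, each $\beta\mathbf Q_{P_i'}$ has operator norm at most $L$. Their product has spectral radius $\beta^m$, so $L\ge\beta$.

**(c) and (d), lower bounds on the gap.** On $\mathcal D$ we have $[W]\le2[W^*]+1$. With $m$ chosen so that $[\bar F^m]\le1/2$, part (a) gives

$$1-\delta/\beta\ \ge\ \frac{\eta\big(2B+4[W^*]+2\big)^m}{2m}.$$

By Lemma 3, the gap is positive, and it is bounded away from zero uniformly in $\beta$ if there is no refuge. With (6), we also obtain both lower bounds in (d).

Under (A), apply Lemma 1 with $\theta=1$ and $\mathcal G$ the set of all policy matrices. This is valid because their products are mixtures of deterministic products. The resulting bound depends on neither $\beta$ nor $B$.

**Upper bound when there is a refuge.** Let $B>\bar\varepsilon$ and $b=(B-\bar\varepsilon)/(1-\beta)$. Take a single exogenous state, put $W=b\chi$, and define

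$$\pi(a,y)=W(y)-S\big((\beta(F_jW)(y))_{j\in\mathcal A}\big)\quad\text{for every }a.$$

Then $TW=W$. Since $\chi=\max_aF_a\chi$, we have $|\pi-(1-\beta)b\chi|\le\bar\varepsilon$, so $\|\pi\|_\infty\le B$.

Let $\mathcal H=\{y:\chi(y)=1\}$. At $y\in\mathcal H$, the actions with $(F_a\chi)(y)=1$ keep the agent in $\mathcal H$, and there is at least one. All other actions have $(F_a\chi)(y)\le1-\gamma$, for a constant $\gamma>0$ that depends only on the matrices. So the optimal policy $P$ leaves $\mathcal H$ with probability at most $\bar\eta(\beta\gamma b)$ per period.

It follows that the block of $F_P$ on $\mathcal T$ has a nonnegative eigenvector with eigenvalue $\rho\ge1-\bar\eta(\beta\gamma b)$. Extended by zero, this is an eigenvector of $F_P$. If it belonged to $\mathcal E$, then $\rho$ would be an eigenvalue of the block of $\bar F$ on $\mathcal T$, whose spectral radius $\bar\rho$ is below one.

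Thus, once $\bar\eta(\beta\gamma b)<1-\bar\rho$, the derivative $\nabla\Gamma(W^*)$ has the eigenvalue $\beta\rho$, and

$$\operatorname{gap}(\beta,B)\le\bar\eta\Big(\frac{\beta\gamma(B-\bar\varepsilon)}{1-\beta}\Big).$$

This tends to zero as $\beta\to1$. With (6), it gives the first upper bound in (d).

**Upper bound when (A) fails.** Take deterministic policies $P_1,\dots,P_m$ from Lemma 2, and let $\alpha_i(y)$ be the action of $P_i$. Applied with one exogenous state, the lemma shows that $F_{P_m}\cdots F_{P_1}$ has spectral radius one on $\mathbb R^{\mathcal Y}/\mathcal E$.

Now let $\mathcal Z=\{1,\dots,m\}$, with $z$ moving to $z-1$ modulo $m$, and put $P(z)=P_z$. The operator $\mathbf Q_P^m$ acts on the component $z=1$ as this product. Hence $\mathbf Q_P$ has an eigenvalue $\lambda$ with $|\lambda|=1$.

With $b=B-\bar\varepsilon>0$, define

$$\pi(a,y,z)=b\,1\{a=\alpha_z(y)\}-S\big(b\,\mathbf 1_{\{\alpha_z(y)\}}\big).$$

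Then $\|\pi\|_\infty\le B$ and $W^*=0$. The optimal policy chooses $\alpha_z(y)$ with probability at least $1-\bar\eta(b)$. So $\nabla\Gamma(W^*)/\beta$ differs from $\mathbf Q_P$ by $O(\bar\eta(b))$, and its characteristic polynomial at $\lambda$ is $O(\bar\eta(b))$.

If $\rho\le1$ is its spectral radius and $N=\dim\mathcal W$, the modulus of that polynomial at $\lambda$ is at least $(1-\rho)^N$. Therefore, for every $\beta$,

$$\operatorname{gap}(\beta,B)\le C\,\bar\eta(B-\bar\varepsilon)^{1/N},$$

where $C$ and $N$ depend only on the matrices $F_a$. This tends to zero as $B\to\infty$, which completes (c). With (6), it completes (d). ■

### A.3 Proof of Proposition 2

In a bandit model, $F_P(y,a)=P(a|y)$. At any $W$ and $z$, rows $i$ and $j$ of this matrix have the form $\Lambda(v+\zeta)$ and $\Lambda(v)$, where $\zeta=\pi(\cdot,i,z)-\pi(\cdot,j,z)$. For $p=(i,j)$ and $q=(k,l)$, we have $\zeta_k-\zeta_l=\Delta_{pq}(z)$.

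We use the following *realization* device. Given any $w(a,z)$, set

$$W(y,z)=\sum_{z'}f_z(z'|z)\,S\big(\pi(\cdot,y,z')+w(\cdot,z')\big),\qquad\phi(a,z)=w(a,z)-\beta W(a,z).$$

The model with payoffs $\pi+\phi$ has the same switching effects as before. Its solution is $W$, and its optimal choice probabilities are $\Lambda(\pi(\cdot,y,z)+w(\cdot,z))$.

**(a)** After adding a constant, $0\le\zeta\le\bar\Delta$. So for every $I$,

$$\Lambda_I(v+\zeta)-\Lambda_I(v)\le\Lambda_I(v+\bar\Delta\mathbf 1_I)-\Lambda_I(v)\le\tau(\bar\Delta).$$

Any two rows of $F_P$ are thus within $\tau(\bar\Delta)$ in total variation, which gives $[F_P]\le\tau(\bar\Delta)$. Now apply (3).

The middle expression is the difference between the probabilities of one event under two translates of $g$. It is therefore at most $1-\int\min\{g(\varepsilon),g(\varepsilon-\bar\Delta\mathbf 1_I)\}\,d\varepsilon$, which is below one and does not depend on $v$. Hence $\tau(\bar\Delta)<1$.

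For sharpness, choose $v$ and $I$ with $\lambda'\equiv\Lambda_I(v+\bar\Delta\mathbf 1_I)-\Lambda_I(v)>\lambda$. Take one exogenous state and $\pi(a,y)=\bar\Delta\,1\{a\in I,\,y\in I\}$, and realize $w=v$. At the solution, $F_P\mathbf 1_I$ equals $\lambda'\mathbf 1_I$ plus a constant. So $\beta\lambda'$ is an eigenvalue of $\nabla\Gamma(W^*)$.

**A two-alternative inequality.** Under the assumptions of (b) and (c), we claim that $P=P_W(z)$ satisfies

$$|\ell_p(F_Ph)|\le\max_{q:\,\Delta_{pq}(z)\ge0}\ \tau(\Delta_{pq}(z))\,|\ell_q(h)|.\tag{8}$$

For $J=1$ this follows from the definition of $\tau$.

For logit shocks, put $x=\Lambda(v)$ and $\mu=\sum_ax_ae^{\zeta_a}$. Then

$$\ell_p(F_Ph)=\sum_ax_a\big(e^{\zeta_a}/\mu-1\big)h_a.$$

Hold $\mu$ fixed and let $x$ range over the polytope $\{x\ge0:\sum_ax_a=1,\ \sum_ax_ae^{\zeta_a}=\mu\}$. The expression is linear in $x$, so its absolute value is largest at a vertex.

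A vertex has at most two positive coordinates. With one, the expression is zero. With two, say $k$ and $l$, the vectors $x$ and $(x_ae^{\zeta_a}/\mu)_a$ are distributions on $\{k,l\}$ whose log odds differ by $\zeta_k-\zeta_l$. The absolute value is then at most $\tanh(|\zeta_k-\zeta_l|/4)\,|h_k-h_l|$. Ordering $k,l$ so that $\zeta_k\ge\zeta_l$ proves (8).

Each term in (8) can be approached. Given $p$, $q=(k,l)$, and $z$, define a vector $w^K(p,q,z)$ as follows. Its coordinates outside $q$ equal $-K$, and coordinate $l$ is zero. Coordinate $k$ maximizes the absolute difference between the probabilities of choosing $k$ in states $i$ and $j$ when only $k$ and $l$ are available. As $K\to\infty$, the probabilities $\Lambda(\pi(\cdot,y,z)+w^K)$ converge to a policy $P$ with

$$\ell_p(F_Ph)=\operatorname{sign}(\Delta_{pq}(z))\;\tau(|\Delta_{pq}(z)|)\;\ell_q(h)\quad\text{for all }h.\tag{9}$$

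**(b)** Let $\lambda>r$. We construct weights by a policy improvement argument in the manner of Howard and Matheson (1972). Put $d_\sigma=\sum_{n\ge0}(M_\sigma/\lambda)^n\mathbf 1\ge\mathbf 1$. Choose $\sigma$ to maximize the sum of the coordinates of $d_\sigma$, and write $d=d_\sigma$.

Let $\sigma'(p,z)$ maximize $\tau(\Delta_{pq}(z))\,d(q,z)$ over the pairs $q$ with $\Delta_{pq}(z)\ge0$. Then $\mathbf 1+M_{\sigma'}d/\lambda\ge d$, and iterating this inequality gives

$$d_{\sigma'}\ge\mathbf 1+M_{\sigma'}d/\lambda\ge d.$$

By the choice of $\sigma$, both inequalities are equalities. Hence $M_{\sigma'}d\le\lambda d$.

Use the norm $\|h\|=\max_{p,z}|\ell_p(h(\cdot,z))|/d(p,z)$. By (3) and (8),

$$\big|\ell_p\big((\nabla\Gamma(W)h)(\cdot,z)\big)\big|\le\beta\|h\|\,(M_{\sigma'}d)(p,z)\le\beta\lambda\|h\|\,d(p,z).$$

This proves the upper bound.

For sharpness, let $r>0$. Choose $\sigma$ and a nonzero $\xi\ge0$ with $M_\sigma\xi=r\xi$. Add an exogenous variable $\omega$ whose values are ordered pairs and which moves to $\omega'=\sigma(\omega,z)$. In exogenous state $(z,\omega)$, realize $w^K(\omega,\sigma(\omega,z),z)$. As $K\to\infty$, $\nabla\Gamma(W^*)/\beta$ converges to an operator $\mathbf Q$.

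Define the surjective linear map $(Lh)(\omega,z)=\ell_{\sigma(\omega,z)}(h(\cdot,z,\omega))$. By (9), with $\omega'=\sigma(\omega,z)$,

$$(L\mathbf Qh)(\omega,z)=\sum_{z'}f_z(z'|z)\,\tau\big(\Delta_{\omega',\sigma(\omega',z')}(z')\big)\,(Lh)(\omega',z').$$

The vector $\tilde\xi(\omega,z)=\xi(\sigma(\omega,z),z)$ is nonzero, because $M_\sigma\xi\ne0$. If $Lh=\tilde\xi$, the last display gives $L\mathbf Q^nh=r^n\tilde\xi$ for every $n$. So $\mathbf Q$ has spectral radius at least $r$. By continuity of the spectral radius, a large finite $K$ gives the claim.

**(c)** Let $\bar r$ be the right-hand side of (5). A walk through pairs decomposes into cycles and a path of bounded length. So for each $\lambda>\bar r$, the product of the weights $\tau(|\Delta_{pq}|)$ along a walk of length $n$ is $O(\lambda^n)$. Each row sum of $M_\sigma^n$ is an average of such products. Hence $r\le\bar r$.

Now take a cycle $p_1,\dots,p_m$ that attains $\bar r$. In the given model, evaluate (3) at $\beta W(\cdot,z)=w^K(p_t,p_{t+1},z)$ and let $K\to\infty$. Call the limit $\beta\mathbf Q_t$.

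Choose $h$ with $\ell_{p_1}(h(\cdot,z))=1$ for all $z$. The coefficients in (9) do not depend on $z$, so for every $n$ and $z$,

$$\big|\ell_{p_1}\big(((\mathbf Q_1\cdots\mathbf Q_m)^nh)(\cdot,z)\big)\big|=\bar r^{\,mn}.$$

In any norm, some $\mathbf Q_t$ therefore has operator norm at least $\bar r$, and the Lipschitz constant of $\Gamma$ is at least $\beta\bar r$. By (b), the infimum over norms is at most $\beta r\le\beta\bar r$. The three quantities are thus equal. ■
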